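# The Price of Picking the Winner: A Sharp $\log\log J$ Bound for Minimax-Regret Selection in Location Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker observes estimates of the mean rewards of $J$ arms and selects one arm. Unequal variances or dependence can keep the empirical success rule, which picks the largest estimate, from being minimax-regret optimal. We determine how large this loss can be when the means are unrestricted and the noise law does not depend on them. For every symmetric noise law, with no condition on moments or dependence, the worst-case regret of the empirical success rule is at most $\log\log J+O(\log\log\log J)$ times the minimax regret of a decision-maker who knows the law. Every asymmetric law obeys the same bound after a median correction. The bound is sharp, including its leading constant. No rule chosen without knowledge of the law has an asymptotically smaller worst-case ratio, and neither does ranking by arm-specific increasing scores tuned to the law. The ratio is at most $26$ for independent arms with median-zero noise, and at most $3.34$ for centered multivariate normal noise with any covariance matrix. Normal noise can push it above any number less than $2$, but it tends to $1$ as $J$ grows if the covariance eigenvalues stay bounded away from zero and infinity.

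## 1 Introduction

After a multi-arm randomized controlled trial (RCT), the simplest decision is to adopt the arm with the largest estimate. This empirical success (ES) rule ignores the precision of the estimates, their dependence, and the shape of their distribution. Joo (2025) studies the minimax-regret (MMR) alternative for general multivariate location families. His three-arm normal examples have curved decision boundaries that penalize the noisiest arm. They raise a question that finding the optimal rule in particular cases does not answer: how much can a decision-maker (DM) gain by using the noise distribution at all?

We answer this question for all location families. Let $\bar R_P(\phi)$ be the worst-case regret of a rule $\phi$ over unrestricted mean vectors when the noise law is $P$. Let $V_P$ be the minimax regret of a DM who knows $P$. Our main result is

$$
\inf_{\phi}\ \sup_{P}\ \frac{\bar R_P(\phi)}{V_P}=\log\log J+O(\log\log\log J),\tag{1.1}
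$$

where $P$ ranges over the symmetric laws on $\mathbb R^J$ with $0<V_P<\infty$, and logarithms are natural. The ES rule attains the right-hand side. Thus, among rules that must be chosen without knowing the noise law, picking the winner has the asymptotically smallest worst-case ratio to the minimax regret.

The upper bound holds law by law. The noise may be discrete, heavy-tailed, heteroskedastic, and dependent in any way. Symmetry serves only to center the estimates, and any other law can be centered by subtracting $J-1$ medians. The lower bound also applies to rules that know $P$ but use it only to assign each arm a separate increasing score, such as a lower confidence bound.

The double logarithm arises as follows. Suppose nature forms the mean vector by adding $k$ independent copies of the noise. The DM then sees a sum of $k+1$ exchangeable terms and cannot tell which one is the estimation error. It follows that averaging $k+1$ replications of the experiment, in place of $k$, reduces the expected largest error by at most $V_P/k$. About $\log J$ replications remove almost all of that error, and the harmonic sum up to $\log J$ is about $\log\log J$. A second use of exchangeability removes the need for moments.

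For the lower bound, we draw the noise from a random list of sparse vectors. A DM who knows the list cannot always identify the realized vector. We show that she can nevertheless find a lottery over arms that is nearly optimal under every plausible explanation of the data.

The familiar RCT models are better behaved. The ratio is bounded by a universal constant for independent arms with median-zero noise, and for centered multivariate normal (MVN) noise with any covariance matrix. The constants in the remainder of (1.1) are large, so these two bounds are the more informative ones for trials of ordinary size.

### 1.1 Related Literature

The ES rule is exactly optimal under permutation invariance and a monotonicity condition on the densities (Bahadur, 1950; Bahadur and Goodman, 1952; Eaton, 1967). For two treatments, its regret properties are developed by Manski (2004), Hirano and Porter (2009), Stoye (2009), and Tetenov (2012). With more arms and unequal precision, it need not be minimax (Dhariyal and Misra, 1994; Masten, 2023).

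We take the location-family formulation from Joo (2025), and we replace his large cube of mean vectors by all of $\mathbb R^J$. Joo computes rules from priors with one support point per arm. His argument for that restriction uses the loss vectors of the game without data, and none of our results relies on it.

The closest guarantees for ES concern rates. Manski and Tetenov (2016) bound its regret for bounded outcomes. Kitagawa and Tetenov (2018) prove rate optimality of empirical welfare maximization over classes of distributions. Xiao et al. (2021) prove rate optimality of confidence-adjusted index rules for independent Gaussian arms. We know of no earlier bound on the ratio to $V_P$ that holds for every noise law. Comparison with a DM who knows the noise law is the standard benchmark in adaptive location estimation (Stone, 1975; Compton and Valiant, 2025).

Other work improves on ES under different criteria. Chernozhukov, Lee, Rosen, and Sun (2025) penalize standard errors to obtain reporting guarantees. Gu and Koenker (2023) and Coey and Hung (2022) study empirical Bayes selection. Our upper bounds concern worst-case regret and do not limit gains under those criteria.

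Several tools are borrowed. Leave-one-out exchangeability is familiar from Haussler, Littlestone, and Warmuth (1994). Keeping a list of explanations of a noisy signal is the idea of list decoding (Elias, 1957). The combination of sampling and the minimax theorem appears, for example, in Moran and Yehudayoff (2016). Section 4 uses the posterior-sampling identity of Russo and Van Roy (2014).

Section 2 establishes (1.1). Section 3 treats independent arms, Section 4 treats MVN noise, and Section 5 concludes. All proofs are in the Appendix.

## 2 The Price of the ES Rule in General Location Families

This section first defines the selection problem. We then bound the regret of the ES rule for every noise law, and we construct laws that attain the bound.

### 2.1 The Selection Problem

**Setup and notation.** The arms are $\mathcal J=\{1,\dots,J\}$, with $J\ge2$. The DM observes

$$
x=\theta+z,\qquad \theta\in\mathbb R^J,\qquad z\sim P,
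$$

where $P$ is any Borel probability measure on $\mathbb R^J$. We call $P$ *symmetric* if $z$ and $-z$ have the same law. Subscripts denote coordinates, superscripts label vectors, and $\mathbf e_j$ is the $j$-th unit vector. Write

$$
h(\theta)=\max_j\theta_j,\qquad D_i=h(z)-z_i .
$$

Thus $D_i$ is the amount by which the error of arm $i$ falls short of the largest error.

**Loss, risk, and rules.** The loss from selecting arm $j$ is $L(j,\theta)=h(\theta)-\theta_j$. A rule $\phi$ is a measurable map from $\mathbb R^J$ to the probability simplex on $\mathcal J$. Define

$$
R_P(\theta,\phi)=\mathbb E\sum_j\phi_j(\theta+z)L(j,\theta),\qquad
\bar R_P(\phi)=\sup_{\theta}R_P(\theta,\phi),\qquad
V_P=\inf_\phi\bar R_P(\phi).
$$

The ES rule $\delta^{\mathrm{ES}}$ selects a largest coordinate of $x$, with any tie-breaking. An *index rule* selects a maximizer of $f_j(x_j)$, where each $f_j$ is an increasing bijection of $\mathbb R$. Index rules include ES, ranking by standardized estimates, and every rule that subtracts a fixed arm-specific penalty.

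The ES rule cannot be good if the estimates have large systematic biases, so we impose a weak centering condition.

**Assumption M** (Centering). *For every $j$, both $P(z_j\ge z_1)$ and $P(z_j\le z_1)$ are at least $1/4$.*

Assumption M holds if $P$ is symmetric, and also if the coordinates are independent with median zero. For any other $P$, it holds after a median of $z_j-z_1$ is subtracted from each $x_j$. This correction leaves $V_P$ unchanged.

### 2.2 An Upper Bound for Every Noise Law

The upper bound rests on one family of priors, built from copies of the noise.

**Lemma 2.1** (Exchange Inequality). *Let $k\ge1$ and $c\in\mathbb R^J$. Let $z^1,\dots,z^{k+1}$ be independent draws from $P$, with sum $s$. Then*

$$
V_P\ \ge\ \mathbb E\left[\frac1{k+1}\sum_{a=1}^{k+1}h(c+s-z^a)-h\Big(c+\frac{k}{k+1}s\Big)\right].
$$

*Proof.* See Appendix B.1. ∎

The integrand is nonnegative by convexity, so no moment condition is needed. The next lemma controls pairwise errors, the typical size of $D_i$, and the contribution of rare large errors.

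**Lemma 2.2** (Restrictions That the Minimax Regret Places on the Noise). *Suppose $V_P<\infty$.*

*(i) Under Assumption M, for all $j$ and $t>0$, both $P(z_j-z_1\ge t)$ and $P(z_1-z_j\ge t)$ are at most $8V_P/t$.*

*(ii) If $D^1,\dots,D^K$ are independent copies of $(D_i)_{i\in\mathcal J}$, then*

$$
\mathbb E\min_i\frac1K\sum_{a=1}^K D^a_i\ \le\ V_P\sum_{k=1}^{K-1}\frac1k .
$$

*(iii) Let arm $i$ be best at $\theta$, let $B>0$, and suppose $\alpha=P(D_i\le B)>0$. Then*

$$
R_P(\theta,\delta^{\mathrm{ES}})\le \mathbb E\min(D_i,B)+2V_P+\frac{2V_P}{\alpha}.
$$

*Proof.* See Appendix B.2. ∎

**Theorem 2.1** (Universal Bound for the ES Rule). *For every $J\ge3$ and every $P$ satisfying Assumption M,*

$$
\bar R_P(\delta^{\mathrm{ES}})\le\Big[\log\log J+18\log(4\log\log J+500)+9\Big]V_P .
$$

*Proof.* See Appendix B.3. ∎

For a particular law with mean zero, Lemma 2.2(ii) gives a more direct bound. Let $W_K=\mathbb E\,h\big((z^1+\dots+z^K)/K\big)$. The ES loss is at most $D_i$ when arm $i$ is best, and the left side of (ii) equals $W_1-W_K$. Therefore

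$$
V_P\le\bar R_P(\delta^{\mathrm{ES}})\le W_1\le W_K+V_P\sum_{k=1}^{K-1}\frac1k .\tag{2.1}
$$

For example, if averaging four replications at least halves the expected largest error, then ES is within a factor $11/3$ of minimax.

### 2.3 Noise Laws That Attain the Bound

By (2.1), a large ratio requires noise whose largest coordinate shrinks very slowly under averaging. We obtain this from doubly exponential tails. For large $J$, set

$$
q=\lceil\log J\rceil,\qquad n=\lceil\log q\rceil,\qquad
\Lambda_\ell=n^4\Big(1+\frac1n\Big)^{\ell-1},\qquad p_\ell=e^{-\Lambda_\ell}.
$$

Let $T$ be the largest $\ell$ with $\Lambda_\ell\le q/2$. Then

$$
n\log\frac{q}{2n^4}\le T\le 2n^2,\qquad \frac{p_{\ell-1}}{p_\ell}=e^{\Lambda_{\ell-1}/n}\ge e^{n^3}\quad(2\le\ell\le T).\tag{2.2}
$$

Draw a list of $N=J^2$ vectors $\zeta^1,\dots,\zeta^N\in\mathbb Z^J$ with all entries independent. For $1\le\ell\le T$, an entry equals $\ell$ with probability $p_\ell$ and $-\ell$ with probability $p_\ell$. Otherwise it equals $0$. Once the list is fixed, the noise will be a uniformly chosen member with a uniformly chosen sign, plus a small normal perturbation.

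We need most members of the list to look independent of any given set of arms, and of any few other members. Call an index $i$ *regular for* $E\subseteq\mathcal J$ if the following two conditions hold for all $1\le\ell\le T$.

- **(R1)** Let $f\ne i$ and $Q=\{j\in E:\zeta^f_j=0\}$. If $|\zeta^i_j|=\ell$ for some $j\in Q$, then $p_\ell|Q|\ge q^{-3}$.
- **(R2)** Let $Q=\{j\in E:\zeta^f_j\in I_f\text{ for all }f\in F\}$, where $i\notin F$, $|F|\le q^2$, and each $I_f$ is an interval in $\{-T,\dots,T\}$. Then, for each choice of sign,
$$
\tfrac12p_\ell|Q|-q^4\ \le\ \#\{j\in Q:\zeta^i_j=\pm\ell\}\ \le\ 2p_\ell|Q|+q^4 .
$$

**Lemma 2.3** (Regularity of a Random List). *With probability tending to one as $J\to\infty$, the following all hold.*

*(i) Every $\zeta^i$ takes both values $T$ and $-T$.*

*(ii) For every arm $j$ and every $1\le\ell\le T$, the fraction of indices $i$ with $|\zeta^i_j|=\ell$ is at most $4p_\ell$.*

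*(iii) For every $E\subseteq\mathcal J$, the fraction of indices that are not regular for $E$ is at most $5T/q^2$.*

*Proof.* See Appendix B.4. ∎

A *signed member* is a pair consisting of an index $i$ and a sign, which we write as $w=\pm\zeta^i$. It is *plausible for* $\theta\in\mathbb Z^J$ if $w$ vanishes at the first maximizer of $\theta$ and $i$ is regular for each of the sets

$$
\{j:\theta_j\ge h(\theta)-u\},\qquad u=0,1,\dots,2T.
$$

Given data $x\in\mathbb Z^J$, a *candidate* is a signed member $w$ that is plausible for $x-w$. An arm $j$ *serves* the candidate $w$ if $L(j,x-w)\le n+2$.

**Lemma 2.4** (A Common Nearly Best Arm). *For all sufficiently large $J$ and every $x\in\mathbb Z^J$, any nonempty collection of at most $q^2$ candidates is served by a single arm.*

*Proof.* See Appendix B.5. ∎

To see the idea, start from the arm with the highest mean under any candidate. A second candidate may attribute much of that arm's estimate to noise. By regularity, there are then many more arms on which the second candidate is one unit smaller. After $n$ such steps, the number of arms has grown enough to include one on which the first candidate is almost as large as every other. That arm is nearly best under all the candidates. The steps cost about $n$ in total, whereas ES can lose about $T\approx n\log\log J$.

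**Theorem 2.2** (Matching Lower Bound). *For all sufficiently large $J$ and every rule $\phi$, there is a symmetric law $P$ with $0<V_P<\infty$ such that*

$$
\bar R_P(\psi)\ge\big[\log\log J-4\log\log\log J-15\big]V_P
$$

*for $\psi=\phi$ and for every index rule $\psi$, including index rules chosen with knowledge of $P$. The law $P$ is a finite mixture of nonsingular normal laws.*

*Proof.* See Appendix B.6. ∎

In particular, $P$ has a smooth, everywhere positive density and moments of all orders. Theorems 2.1 and 2.2 together give the main result.

**Corollary** (Asymptotic Optimality of the ES Rule). *Equation (1.1) holds, and $\sup_P\bar R_P(\delta^{\mathrm{ES}})/V_P$ has the same expansion. Both statements remain true if the supremum is over all laws that satisfy Assumption M and $0<V_P<\infty$.*

## 3 The Selection Problem with Independent Arms

The construction in Section 2.3 uses dependence across arms. Dependence is necessary for an unbounded ratio.

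**Theorem 3.1** (Constant Bound for Independent Arms). *If $z_1,\dots,z_J$ are independent and each has median zero, then $\bar R_P(\delta^{\mathrm{ES}})\le26\,V_P$.*

*Proof.* See Appendix B.7. ∎

The marginal laws may differ arbitrarily across arms and need not have means. Under independence, nature can exchange signal and noise in one coordinate at a time. This makes a single large error indistinguishable from a single excellent arm.

## 4 The MVN Selection Problem

We now specialize to $P=\mathcal N(0,\Sigma)$, the usual large-sample model for RCT estimates. We write $V_\Sigma$ and $\bar R_\Sigma$, and we set $W_\Sigma=\mathbb E\max_jz_j$.

**Theorem 4.1** (The Value of Using the Covariance Matrix).

*(i) For every $J$ and every $\Sigma$,*

$$
V_\Sigma\le\bar R_\Sigma(\delta^{\mathrm{ES}})\le W_\Sigma\le\Big(\frac{1+\sqrt5}{2}\Big)^{5/2}V_\Sigma\le3.34\,V_\Sigma .
$$

*(ii) For every $\eta>0$, there are $J$ and a positive definite $\Sigma$ with equal diagonal entries such that every index rule $\psi$ has $\bar R_\Sigma(\psi)\ge(2-\eta)V_\Sigma$.*

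*(iii) Fix $0<\underline\lambda\le\bar\lambda<\infty$. There is a constant $C$ such that, for all sufficiently large $J$ and all $\Sigma$ with $\underline\lambda I\preceq\Sigma\preceq\bar\lambda I$,*

$$
\bar R_\Sigma(\delta^{\mathrm{ES}})\le\left(1+C\sqrt{\frac{\log\log J}{\log J}}\right)V_\Sigma .
$$

*Proof.* See Appendix B.8. ∎

Part (i) is an elementary calculation with a conjugate prior, included for comparison. Part (ii) shows that correlation alone can nearly double the worst-case regret of ES relative to the optimum, and that no arm-specific penalty recovers this loss. Since regret scales with the inverse square root of the sample size, a factor of two corresponds to four times as many observations. Part (iii) shows that this cannot happen with many arms and a uniformly well-conditioned covariance matrix, even if the variances differ.

## 5 Concluding Remarks

For centered location families, knowledge of the noise law can reduce worst-case regret below that of the ES rule by a factor of at most $(1+o(1))\log\log J$. No rule chosen without that knowledge has a better leading term. The comparison is between rules that see the same vector of estimates. It does not cover gains from a better estimator or from restrictions on the means.

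Two questions remain open. We have located the worst MVN ratio only between $2$ and $3.34$. We also do not know whether a universal constant suffices for all symmetric log-concave noise laws.

# Appendix

## A Preliminary Results

**Lemma A.1** (Adding Independent Noise). *Let $P'$ be the law of $z+y$, where $y$ is independent of $z\sim P$. Then $V_{P'}\le V_P+2\,\mathbb E\|y\|_\infty$.*

*Proof.* Conditionally on $y$, the data have location $\theta+y$ and noise law $P$. Since $L(j,\theta)\le L(j,\theta+y)+2\|y\|_\infty$, every rule satisfies $\bar R_{P'}(\phi)\le\bar R_P(\phi)+2\,\mathbb E\|y\|_\infty$. ∎

**Lemma A.2** (Regret of Index Rules). *For every index rule $\psi$ and all $t<\Delta$,*

$$
\bar R_P(\psi)\ge(\Delta-t)\min_iP\big(z_i<t,\ h(z)>\Delta\big).
$$

*Proof.* Let $b_j=f_j^{-1}(0)$, and let $i$ maximize $b_j$. Set $\theta_i=b_i-t$ and $\theta_j=b_j-\Delta$ for $j\ne i$. Every arm other than $i$ has loss at least $\Delta-t$. On the displayed event, $x_i<b_i$ and $x_j>b_j$ for some $j\ne i$, so arm $i$ is not selected. ∎

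## B Proofs of the Main Results

### B.1 Proof of Lemma 2.1

Fix a rule $\phi$. Put $x=c+s$ and $\theta^a=x-z^a$. For each $a$, the vector $\theta^a$ is independent of $z^a$, and $x=\theta^a+z^a$. Hence

$$
\mathbb E\big[h(\theta^a)-\theta^a\cdot\phi(x)\big]=\mathbb E\,R_P(\theta^a,\phi)\le\bar R_P(\phi).
$$

The integrands are nonnegative, so we may average over $a$. The average of the $\theta^a$ is $\bar\theta=c+ks/(k+1)$, and $\bar\theta\cdot\phi(x)\le h(\bar\theta)$. Taking the infimum over $\phi$ proves the lemma. ∎

### B.2 Proof of Lemma 2.2

**Proof of (i).** We may assume $j\ne1$. Apply Lemma 2.1 with $k=1$, $c_1=0$, and $c_j=-t/2$, and let the other coordinates of $c$ tend to $-\infty$. Write $\xi^a=z^a_j-z^a_1$. Fatou's lemma gives

$$
V_P\ge\tfrac12\,\mathbb E\big[(\xi^1-t/2)_++(\xi^2-t/2)_+-(\xi^1+\xi^2-t)_+\big].
$$

The bracket is nonnegative. On the event $\{\xi^1\ge t,\ \xi^2\le0\}$, it equals $\min(\xi^1-t/2,\ t/2-\xi^2)\ge t/2$. The same bound holds on the disjoint event with the superscripts reversed. By Assumption M, each event has probability at least $P(\xi^1\ge t)/4$. Thus $V_P\ge tP(\xi^1\ge t)/8$. Exchanging arms $1$ and $j$ gives the other tail.

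**Proof of (ii).** Let $z^1,\dots,z^K$ be independent draws from $P$. For $S\subseteq\{1,\dots,K\}$, let $\bar z^S$ be the average of the draws in $S$. Let $U_k$ be the average of $h(\bar z^S)$ over all sets of size $k$. Then $U_k-U_{k+1}$ is the average, over sets $S$ of size $k+1$, of

$$
G_S=\frac1{k+1}\sum_{a\in S}h\big(\bar z^{S\setminus\{a\}}\big)-h(\bar z^S)\ \ge0 .
$$

Lemma 2.1 with $c=0$ and the homogeneity of $h$ give $k\,\mathbb EG_S\le V_P$. Sum over $k<K$ and note that

$$
U_1-U_K=\frac1K\sum_ah(z^a)-\max_i\frac1K\sum_az^a_i=\min_i\frac1K\sum_aD^a_i .
$$

**Proof of (iii).** Define

$$
g_j=L(j,\theta),\qquad e_j=(g_j-B)_+,\qquad c_j=-g_j+e_j/2 .
$$

Among the maximizers of $\theta+z$, let $j^*=j^*(z)$ be the first with the largest $g_j$. The ES regret is at most $\mathbb Eg_{j^*}$. Since $g_{j^*}\le z_{j^*}-z_i\le D_i$,

$$
g_{j^*}\le\min(D_i,B)+e_{j^*}.\tag{B.1}
$$

Because $j^*$ maximizes $z_j-g_j$, every arm $j$ satisfies

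$$
L(j,c+z)\ge(e_{j^*}-e_j)/2 .
$$

Let $z'$ be an independent copy of $z$, and let $A=\{h(z')-z'_i\le B\}$. On $A$, every arm $j$ also satisfies

$$
L(j,c+z')\ge e_j/2 .
$$

Indeed, this is trivial if $e_j=0$. Otherwise, comparing $j$ with $i$ gives a loss of at least $g_j-e_j/2-B=e_j/2$. Combining the two bounds yields

$$
e_{j^*}\mathbf 1_A\le2L(j,c+z)+2L(j,c+z')\mathbf 1_A\qquad\text{for all }j .
$$

Fix a rule $\phi$, average this inequality over $j$ with weights $\phi_j(c+z+z')$, and take expectations. The left side gives $\alpha\,\mathbb Ee_{j^*}$. Conditioning on $z$ bounds the first term on the right by $2\bar R_P(\phi)$. Conditioning on $z'$ bounds the second by $2\alpha\bar R_P(\phi)$. Hence $\mathbb Ee_{j^*}\le2V_P+2V_P/\alpha$, and (B.1) completes the proof. ∎

### B.3 Proof of Theorem 2.1

We may assume $V_P<\infty$. Fix $r>V_P$ and set

$$
\beta=4\log\log J+500,\qquad B=\beta r,\qquad K=\lceil\beta^2\log J\rceil,\qquad \mu_i=\mathbb E\min(D_i,B).
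$$

**Step 1. Some $\mu_i$ is small.** Apply Theorem C.1 to the variables $\min(D^a_i,B)$, and then use Lemma 2.2(ii). Since $K\le2\beta^2\log J$,

$$
\min_i\mu_i\le r(1+\log K)+B\sqrt{\frac{\log J}{2K}}\le r\,(\log\log J+2\log\beta+3).
$$

**Step 2. Every $\mu_i$ is small.** For any two arms $i$ and $j$,

$$
D_i\le D_j+(z_j-z_1)_++(z_1-z_i)_+ .
$$

By Lemma 2.2(i), each of the last two terms, truncated at $B$, has expectation at most

$$
\int_0^B\min(1,8r/t)\,dt\le8r\log\beta .
$$

Therefore $\mu_i\le r\,(\log\log J+18\log\beta+3)$ for every $i$.

**Step 3. Conclusion.** We have $\log\log J\le\beta/4$. We also have $18\log\beta+3\le\beta/4$, because $\beta\ge500$. Thus $\mu_i\le B/2$, and Markov's inequality gives $P(D_i\le B)\ge1/2$. Lemma 2.2(iii) now yields

$$
\bar R_P(\delta^{\mathrm{ES}})\le\max_i\mu_i+6r\le r\,(\log\log J+18\log\beta+9).
$$

Let $r\downarrow V_P$. ∎

### B.4 Proof of Lemma 2.3

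In Appendices B.4–B.6, $J$ is sufficiently large. We use the following consequences of the definitions:

$$
J\le e^q,\qquad q\le e^n,\qquad n+2\le T\le2n^2,\qquad p_T\ge\tfrac12J^{-1/2}.
$$

In addition, $T$ is eventually smaller than any fixed positive power of $q$, and $1/p_1$ is eventually larger than any fixed power of $q$.

**Step 1. Parts (i) and (ii).** Part (i) fails with probability at most $2Ne^{-Jp_T}\to0$. Each count in (ii) is binomial with mean $2p_\ell N\ge J^{3/2}$. By Theorem C.2, part (ii) fails with probability at most $JTe^{-J^{3/2}/4}\to0$.

**Step 2. Few vectors cover half of a large set.** We claim that, with probability tending to one, for every $E$ with $|E|\ge q$, fewer than $q$ vectors of the list are nonzero on more than half of $E$.

Let $|E|=s\ge q$. A given vector is nonzero on more than half of $E$ with probability at most $2^s(2Tp_1)^{s/2}\le e^{-4s}$. A union bound over sets of size $s$ and over $q$ indices gives

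$$
J^sN^qe^{-4sq}\le e^{sq+2q^2-4sq}\le e^{-sq}.
$$

Summing over $s\ge q$ proves the claim.

**Step 3. Condition (R1).** Assume that (ii) and the conclusion of Step 2 hold. Fix $E$ and $\ell$, and put $s_\ell=q^{-3}/p_\ell\ge q$. Let $E_\ell$ be the union, over all $f$, of those sets $\{j\in E:\zeta^f_j=0\}$ that have fewer than $s_\ell$ elements.

If $|E|\le2s_\ell$, then $|E_\ell|\le2s_\ell$. Otherwise, each contributing $\zeta^f$ is nonzero on more than half of $E$, so fewer than $q$ indices contribute. In both cases $|E_\ell|\le qs_\ell$.

An index $i$ that violates (R1) has $|\zeta^i_j|=\ell$ for some $\ell$ and some $j\in E_\ell$. By (ii), the fraction of such indices is at most

$$
\sum_{\ell=1}^T4p_\ell\,qs_\ell=4T/q^2 .
$$

**Step 4. Condition (R2).** Suppose that, for some $E$, more than $N/q^2$ indices violate (R2). For each of them choose a witness, consisting of $F$, the intervals, $\ell$, and the sign. Join two violating indices if either belongs to the other's set $F$. This graph has average degree at most $2q^2$. By Theorem C.3, it has an independent set of size at least $N/(q^2(2q^2+1))\ge J$. Thus there are $J$ violating indices whose sets $F$ contain none of these $J$ indices.

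Now fix $E$, such a set of $J$ indices, and their witnesses. Condition on all the other vectors. The sets $Q$ are then fixed, and the $J$ violations are independent. By Theorem C.2, each has probability at most $2e^{-q^4}$. The number of ways to choose one index and its witness is at most

$$
N\big((N+1)(2T+1)^2\big)^{q^2}\,2T\le e^{3q^3}.
$$

The probability of the supposed event is therefore at most $2^J\big(2e^{3q^3-q^4}\big)^J\to0$. Together with Step 3, this proves (iii). ∎

### B.5 Proof of Lemma 2.4

Denote the candidates by $w^1,\dots,w^k$, where $k\le q^2$. Put $\theta^e=x-w^e$ and $M=\max_eh(\theta^e)$, and choose $a$ with $h(\theta^a)=M$. Write $f\sim e$ if $w^f$ and $w^e$ have the same index in the list, in which case $w^f=\pm w^e$. Define the *height* of arm $j$ as $\max_ew^e_j$.

It suffices to find an arm $j$ for which $x_j$ minus its height is at least $M-n-2$. We may therefore assume that

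$$
\text{every arm with }x_j\ge M-n-1\text{ has height at least }2.\tag{B.2}
$$

Below we apply regularity of $w^e$ only to nonempty sets $\{j:\theta^e_j\ge v\}$ with an integer $v\ge M-n-T$. Since $M\ge h(\theta^e)$ and $n\le T$, these are among the sets in the definition of plausibility.

We construct sets $A_0,\dots,A_n$ and integers $T=\ell_0\ge\ell_1\ge\dots\ge\ell_n\ge2$ with two properties. First, every $j\in A_t$ satisfies

$$
x_j\ge M-1-t,\qquad w^a_j=0,\qquad \max_ew^e_j\le\ell_t .\tag{B.3}
$$

Second,

$$
|A_t|\ge e^{n^3}q^{-4-3t}\exp\big(t\Lambda_{\ell_t-1}/n\big).\tag{B.4}
$$

Because $q\le e^n$, the factor $e^{n^3}q^{-4-3t}$ is at least $q^{10}$ for all $t\le n$.

**Step 1. The set $A_0$.** Let $j_0$ be the first maximizer of $\theta^a$. Plausibility gives $w^a_{j_0}=0$, so $x_{j_0}=M$. By (B.2), some candidate $b$ has $w^b_{j_0}=\ell\ge2$. In particular, $b\not\sim a$. The set

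$$
Q=\{j:\theta^b_j\ge M-\ell,\ w^a_j=0\}
$$

contains $j_0$, so (R1) for $w^b$ gives $p_\ell|Q|\ge q^{-3}$. Let $A_0=\{j\in Q:w^b_j=\ell-1\}$. Then (B.3) holds for $t=0$. By (R2) and (2.2),

$$
|A_0|\ge\tfrac12e^{n^3}q^{-3}-q^4\ge e^{n^3}q^{-4}.
$$

**Step 2. From $A_t$ to $A_{t+1}$, for $t<n$.** By (B.2) and (B.3), all heights on $A_t$ lie between $2$ and $\ell_t$. By the pigeonhole principle, there are a candidate $e$, a level $\ell\in[2,\ell_t]$, and a set $A'\subseteq A_t$ with

$$
|A'|\ge\frac{|A_t|}{q^2T}\ge16q^4
$$

on which both the height and $w^e_j$ equal $\ell$. Since $w^a$ vanishes on $A'$, we have $e\not\sim a$. Define

$$
Q=\big\{j:\ \theta^e_j\ge M-1-t-\ell,\ \ w^a_j=0,\ \ w^f_j\le\ell\text{ for all }f\not\sim e\big\}.
$$

This set has the form required in (R2) for $w^e$, and it contains $A'$. The upper bound in (R2) gives $|A'|\le2p_\ell|Q|+q^4$. Hence $p_\ell|Q|\ge|A'|/4\ge4q^4$.

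Set $A_{t+1}=\{j\in Q:w^e_j=\ell-1\}$ and $\ell_{t+1}=\ell$. On $A_{t+1}$ we have $x_j=\theta^e_j+\ell-1\ge M-2-t$. Candidates $f\sim e$ satisfy $|w^f_j|=\ell-1$ there, so (B.3) holds. The lower bound in (R2) and (2.2) give

$$
|A_{t+1}|\ge\tfrac14p_{\ell-1}|Q|\ge\tfrac1{16}e^{\Lambda_{\ell-1}/n}|A'|\ge q^{-3}e^{\Lambda_{\ell-1}/n}|A_t| .
$$

Since $\ell\le\ell_t$, this proves (B.4) for $t+1$.

**Step 3. The common arm.** Write $\ell=\ell_n$. By (B.4), $p_{\ell-1}|A_n|\ge q^{10}$. By (B.3), the set

$$
Q=\big\{j:\ \theta^a_j\ge M-1-n,\ \ w^f_j\le\ell\text{ for all }f\not\sim a\big\}
$$

contains $A_n$. Condition (R2) for $w^a$ therefore provides an arm $j\in Q$ with $w^a_j=\ell-1$. This arm has height at most $\ell$, and $x_j\ge M-n-2+\ell$. It serves every candidate. ∎

### B.6 Proof of Theorem 2.2

Given the list, let $P_0$ be the law of a uniformly chosen signed member $w$. Let $g\sim\mathcal N(0,I_J)$ be independent of $w$. Choose $\varepsilon>0$, depending only on $J$, with $2\varepsilon\,\mathbb E\|g\|_\infty\le1/q$. Let $P$ be the law of $w+\varepsilon g$. It is a symmetric finite mixture of nonsingular normal laws, and $V_P>0$ by Lemma 2.2(i). In Steps 1 and 2, the list satisfies the conclusions of Lemma 2.3.

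**Step 1. The minimax regret is at most $n+5$.** Fix $x\in\mathbb Z^J$ with at least one candidate. We claim that, under any probability distribution on the candidates, some arm serves a random candidate with probability at least $1-1/q$.

Suppose not, and draw $q^2$ candidates independently. Any given arm serves all of them with probability less than $(1-1/q)^{q^2}\le1/J$. With positive probability no arm serves all of them, which contradicts Lemma 2.4.

By the minimax theorem for finite games, there is a lottery over arms that serves each candidate with probability at least $1-1/q$. We may take it to use only arms that serve some candidate. Each such arm has $x_j\ge h(x)-2T-n-2$. Let the DM use this lottery, and let her select a largest coordinate if there is no candidate. Under $P_0$, with $\theta\in\mathbb Z^J$, her loss never exceeds $4T+n+2\le5T$.

For each $\theta\in\mathbb Z^J$, Lemma 2.3 shows that the realized $w$ fails to be plausible with probability at most

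$$
(2T+1)\frac{5T}{q^2}+4Tp_1\le\frac1q .
$$

When $w$ is plausible for $\theta$, it is a candidate at $x=\theta+w$. The regret is therefore at most $n+2+10T/q\le n+3$.

For general $\theta$, apply this rule to the coordinatewise integer part $\lfloor x\rfloor=\lfloor\theta\rfloor+w$. This adds at most $1$ to the loss. Thus $V_{P_0}\le n+4$, and Lemma A.1 gives $V_P\le n+5$.

**Step 2. Index rules have regret at least $T-2$.** Every signed member has $h(w)=T$. For each arm $i$, the event $\{w_i=0,\ \varepsilon\|g\|_\infty<1/2\}$ has probability at least $1-4Tp_1-1/q\ge1-2/q$. Lemma A.2 with $t=1/2$ and $\Delta=T-1/2$ gives

$$
\bar R_P(\psi)\ge(T-1)(1-2/q)\ge T-2 .
$$

**Step 3. The list can be chosen so that $\phi$ has regret at least $T-2$.** Averaged over the random list, $P$ is the law of $\tilde z=\tilde w+\varepsilon g$, where $\tilde w$ has independent coordinates distributed as the entries of the list. Since $\sum_j\phi_j=1$,

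$$
p_T\sum_j\mathbb E\big[\phi_j(\tilde z)\mid\tilde w_j=T\big]\le1 .
$$

Choose $j$ for which the conditional expectation is at most $1/(Jp_T)$. The law of $\tilde z$ given $\tilde w_j=T$ equals the law of $T\mathbf e_j+\tilde z$ given $\tilde w_j=0$. Hence

$$
\mathbb E\,\phi_j(T\mathbf e_j+\tilde z)\le\frac1{Jp_T}+2Tp_1\le\frac1q .
$$

By Markov's inequality, with probability at least $1/2$ over the list, $\phi$ selects arm $j$ at $\theta=T\mathbf e_j$ with probability at most $2/q$. Some such list also satisfies Lemma 2.3. For that list, $\bar R_P(\phi)\ge T(1-2/q)\ge T-2$.

**Step 4. The ratio.** By (2.2) and $n\le2\log\log J$,

$$
\frac{T-2}{n+5}\ge\frac Tn-11\ge\log\frac q{2n^4}-11\ge\log\log J-4\log\log\log J-15 .\qquad∎
$$

### B.7 Proof of Theorem 3.1

Assume $V_P<\infty$. Fix $r>V_P$ and a rule $\phi$ with $\bar R_P(\phi)\le r$. Put $B=8r$ and $\pi_j=P(z_j>B)\le1/2$. Let $y$ be independent of $z$ and have independent coordinates, with $y_j$ distributed as $z_j$ given $z_j\le0$. Set $x=y+z$.

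Fix $j$ with $\pi_j>0$, and condition on $z_j>B$. Exchange the $j$-th coordinates of $y$ and $z$, and call the resulting vectors $\theta'$ and $z'$. They are independent, and their sum is $x$. The law of $z'$ is $P(\cdot\mid z_j\le0)$, whose density with respect to $P$ is at most $2$. At $\theta'$, every arm other than $j$ has loss greater than $B$. Therefore

$$
B\,\mathbb E\big[1-\phi_j(x)\mid z_j>B\big]\le2r,
\qquad\text{so}\qquad
\mathbb E\big[\phi_j(x)\mathbf 1\{z_j>B\}\big]\ge\tfrac34\pi_j .
$$

Let $s=\sum_j\pi_j$. Sum over $j$ and use $1-\pi\ge4^{-\pi}$ for $0\le\pi\le1/2$ to obtain

$$
\tfrac34s\le P(h(z)>B)\le1-4^{-s}.
$$

The strictly concave function $1-4^{-s}-3s/4$ vanishes at $0$ and $1$. Hence $s\le1$ and $\prod_j(1-\pi_j)\ge1/4$.

For each $i$, the event that $z_i\ge0$ and $z_j\le B$ for all $j\ne i$ thus has probability at least $1/8$. On this event, $D_i\le B$. Lemma 2.2(iii) gives $\bar R_P(\delta^{\mathrm{ES}})\le8r+2r+16r$. Let $r\downarrow V_P$. ∎

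### B.8 Proof of Theorem 4.1

**Proof of (i).** The first two inequalities are in (2.1). Under the prior $\theta\sim\mathcal N(0,s^2\Sigma)$, the posterior mean is $s^2x/(1+s^2)$, and $x\sim\mathcal N(0,(1+s^2)\Sigma)$. The Bayes regret is therefore

$$
\Big(s-\frac{s^2}{\sqrt{1+s^2}}\Big)W_\Sigma .
$$

At $s^2=(\sqrt5-1)/2$, the coefficient equals $\big((1+\sqrt5)/2\big)^{-5/2}$.

**Proof of (ii).** Fix a small $\varepsilon>0$ and a large $d$. Choose unit vectors $u^1,\dots,u^J\in\mathbb R^d$ with $\max_ju^j\cdot g\ge(1-\varepsilon)\|g\|$ for every $g$. Let $U$ be the matrix with these rows, and let $z=Ug$ with $g\sim\mathcal N(0,I_d)$. We first show that $V_{UU^\top}\le\sqrt d/2$.

Write $\theta=c+U\mu$, with $c$ orthogonal to the range of $U$. The data reveal $c$ and $y=\mu+g$. Fix $c$ and a finitely supported prior on $\mu$. Let $m=\mathbb E[\mu\mid y]$ and $\bar m=\mathbb E[m\mid\mu]$, and let $j(\mu)$ be the first best arm.

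Let the DM draw $\mu'$ from the posterior and select $j(\mu')$. The pair $(\mu,\mu')$ is exchangeable, so the terms in $c$ cancel and her regret equals

$$
\mathbb E\,u^{j(\mu)}\cdot(\mu-\mu')=\mathbb E\,u^{j(\mu)}\cdot(\mu-\bar m)\le\big(\mathbb E\|\mu-\bar m\|^2\big)^{1/2}.
$$

Let $\tau=\mathbb E\|m-\mu\|^2$. The vector $g$ is independent of $\mu$, and $m-\mu$ is orthogonal to functions of $y$. Writing $g=(y-m)+(m-\mu)$, we get

$$
\mathbb E\,(m-\bar m)\cdot g=\mathbb E\,(m-\mu)\cdot g=\tau .
$$

By the Cauchy–Schwarz inequality, $\mathbb E\|m-\bar m\|^2\ge\tau^2/d$. Consequently,

$$
\mathbb E\|\mu-\bar m\|^2=\tau-\mathbb E\|m-\bar m\|^2\le\tau-\tau^2/d\le d/4 .
$$

By Theorem C.4, for each $c$ some rule has regret at most $\sqrt d/2$ for all $\mu$. Rounding $c$ to a fine countable grid combines these rules into one measurable rule at arbitrarily small cost. Thus $V_{UU^\top}\le\sqrt d/2$.

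Now take $\Sigma=UU^\top+\gamma I_J$, with $\gamma>0$ so small that the added noise has expected sup norm at most $1/2$. This matrix is positive definite with equal diagonal entries, and $V_\Sigma\le\sqrt d/2+1$ by Lemma A.1. Apply Lemma A.2 with $t=d^{1/4}$ and $\Delta=(1-2\varepsilon)\sqrt d$. The minimum probability there tends to one as $d\to\infty$. Every index rule therefore has worst-case regret at least $(1-2\varepsilon-o(1))\sqrt d$, which proves (ii).

**Proof of (iii).** Constants below depend only on $\underline\lambda$ and $\bar\lambda$. Let $\Phi$ be the standard normal distribution function, and let $\sigma_j^2=\Sigma_{jj}$. Choose $t$ so that the numbers $\pi_j=\Phi(-t/\sigma_j)$ sum to one. Then $t$ is of order $\sqrt{\log J}$, and

$$
W_\Sigma\le t+\sum_j\mathbb E(z_j-t)_+\le t+\sum_j\pi_j\sigma_j^2/t\le t+\bar\lambda/t .
$$

Put $\kappa=\sqrt{8\bar\lambda\log t}$ and $\Delta=t-\kappa$, which is positive for large $J$. Give prior probability $\pi_j$ to $\theta^j=\Delta\Sigma\mathbf e_j/\sigma_j^2$. Then $h(\theta^j)\ge\Delta$ and $\|\theta^j\|_\infty\le Ct$. The likelihood ratio of $\theta^j$ against $\theta=0$ is

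$$
\rho_j=\exp\big((\Delta x_j-\Delta^2/2)/\sigma_j^2\big).
$$

The bound $\Phi(-u)\le e^{-u^2/2}$ for $u\ge0$ gives

$$
P_{\theta^j}(x_j>t)\le t^{-4},\qquad \pi_j\rho_j\mathbf 1\{x_j\le t\}\le e^{-\kappa^2/(2\sigma_j^2)}\le t^{-4}.
$$

Define $y_j=(\Delta/\sigma_j^2)\pi_j\rho_j\mathbf 1\{x_j\le t\}$. Then

$$
\mathbb E_0\|y\|^2\le Ct^2\,t^{-4}\sum_j\pi_j\mathbb E_0\rho_j=Ct^{-2}.
$$

Split the expected reward of any rule $\phi$ according to whether $x_j>t$. Since $\|\phi(x)\|\le1$,

$$
\sum_j\pi_j\,\mathbb E_{\theta^j}\big[\theta^j\cdot\phi(x)\big]\le Ct^{-3}+\mathbb E_0\big[\phi(x)\cdot\Sigma y\big]\le Ct^{-3}+\bar\lambda\,\mathbb E_0\|y\|\le C/t .
$$

Thus $V_\Sigma\ge t-\kappa-C/t$. Combining this with $\bar R_\Sigma(\delta^{\mathrm{ES}})\le W_\Sigma\le t+\bar\lambda/t$ proves (iii). ∎

## C Other Results Used in the Proofs

The first two results are standard consequences of moment generating function bounds (Boucheron, Lugosi, and Massart, 2013, ch. 2).

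**Theorem C.1** (Maximal Inequality). *Let $Y^1,\dots,Y^K$ be independent and identically distributed in $[0,B]^J$, with mean $\mu$. Then*

$$
\mathbb E\max_i\Big(\mu_i-\frac1K\sum_aY^a_i\Big)\le B\sqrt{\frac{\log J}{2K}} .
$$

**Theorem C.2** (Binomial Tails). *If $Y$ is binomial with mean $\mu$, and $s\ge0$, then*

$$
P(Y>2\mu+s)\le e^{-s-\mu/4},\qquad P(Y<\mu/2-s)\le e^{-s}.
$$

These follow from Markov's inequality and $\mathbb Ee^{\pm Y}\le\exp\big((e^{\pm1}-1)\mu\big)$.

**Theorem C.3** (Turán; see Alon and Spencer, 2016). *A graph with $m$ vertices and average degree at most $d$ has an independent set of size at least $m/(d+1)$.*

**Theorem C.4** (Minimax Theorem). *Consider a decision problem with finitely many actions, a real-valued loss, and data that have a Lebesgue density under every parameter. Some rule has worst-case risk equal to the supremum of the Bayes risks over finitely supported priors.*

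This is an instance of the minimax theorem of Fan (1953). The rules form a convex, weak-\* compact set, and the risk at each parameter is affine and weak-\* continuous in the rule.
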